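# Thresholded Adversarial Ordinal Regression Is Facility Location

Claude

*Autonomous unpublished manuscript*

## Abstract

The adversarial surrogate loss of Fathony et al. (2018) is Fisher consistent for ordinal classification when each of the $k$ labels has its own potential function. Their *thresholded* model has only one score function and $k-1$ shared thresholds, so this guarantee does not cover it. We determine what the thresholded model learns from unlimited data with an unrestricted score. It solves an uncapacitated facility location problem on the line. The clients are the conditional means, the sites are the labels, and the label noise sets the opening costs. The classifier rounds the conditional mean to the nearest open label and, barring ties, never predicts the other labels. From this description we show that its worst-case ratio to the Bayes risk is $2k/3+O(1)$, although it is at most $3$ if the thresholds are fixed rather than learned. On likelihood-ratio ordered data, which include the ordered logit and probit models, the worst ratio over all $k$ lies between $1+\sqrt2$ and $3+2\sqrt2$.

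## 1. Introduction

Ordinal classification asks for a label from an ordered set $\{1,\dots,k\}$ and charges more for larger mistakes. Under the absolute loss the best prediction is the conditional median. Many practical methods compute one real score per input and compare it with $k-1$ thresholds shared by all inputs. The score and the thresholds are fitted together by minimizing a convex surrogate loss.

Fathony et al. (2017, 2018) derive such a surrogate from a game in which an adversary chooses the labels subject to moment constraints. They give two versions. The multiclass version has one potential function per label, and is Fisher consistent when these functions are unrestricted. The thresholded version has a single score, and is the one used in their kernel experiments on ordinal data. However rich that score is, its potentials move along only one line in $\mathbb R^k$ as the input varies.

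So what does the thresholded adversarial classifier converge to, and how far is it from the Bayes rule?

We give an exact answer. Let $M=\mathbb E[Y\mid X]$. Training selects a set $S$ of labels that minimizes
$$
\mathbb E\operatorname{dist}(M,S)+\sum_{t\in S}\big(\mathbb E|Y-t|-\mathbb E|M-t|\big),
$$
and the classifier predicts the label in $S$ nearest to $M$. It therefore follows the mean rather than the median, and it discards any label that does not repay its opening cost. Noise at one input can remove labels that are needed at other, noise-free inputs.

### 1.1 Contributions of the Paper

1. A reduction of the population problem to facility location, valid for every distribution (Theorem 5), and a description of the resulting predictions (Theorem 8).
2. An exact spacing law. With uniform inputs and additive noise of non-integer standard deviation $\sigma$, one label in every $2\lfloor\sigma\rfloor+1$ is kept (Theorem 9).
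3. The worst-case ratio to the Bayes risk, $2k/3$, up to an additive constant (Theorem 10), and a bound of $3$ for fixed thresholds (Proposition 11).
4. An upper bound of $3+2\sqrt2$ on likelihood-ratio ordered data, for every $k$ (Theorem 13), and a lower bound of $1+\sqrt2$ (Theorem 14).

### 1.2 Paper Organization

Section 2 defines the model and reviews related work. Section 3 derives the facility location problem, and Section 4 describes the predictions. Section 5 compares them with the Bayes rule.

## 2. Preliminaries and Related Works

### 2.1 Ordinal Classification with Absolute Loss

Let $(X,Y)\sim P$ with $Y\in[k]=\{1,\dots,k\}$ and $k\ge3$. The *risk* of a possibly randomized prediction $\hat Y$ is $\mathbb E|\hat Y-Y|$. Write $m(x)$ for the conditional mean, $M=m(X)$, and $a(x)$ for the smallest conditional median. Put $\delta(x)=\mathbb E[\,|Y-a(x)|\mid x]$. Then $|m(x)-a(x)|\le\delta(x)$, and the Bayes risk is $R^*=\mathbb E\,\delta(X)$.

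For real $t$, let $G_x^+(t)=\mathbb E[(Y-t)_+\mid x]$ and $G_x^-(t)=\mathbb E[(t-Y)_+\mid x]$. Their difference is $m(x)-t$, so
$$
c_t(x):=\mathbb E[\,|Y-t|\mid x]-|m(x)-t|=2\min\{G_x^+(t),G_x^-(t)\}. \tag{1}
$$
Set $c_t=\mathbb E\,c_t(X)$. This is nonnegative, and it vanishes for $t\le1$ and $t\ge k$. In examples we leave the masses of the inputs unnormalized, which affects neither minimizers nor ratios.

### 2.2 The Thresholded Adversarial Surrogate

For potentials $\mathbf f\in\mathbb R^k$, the adversarial surrogate of the absolute loss is
$$
\begin{aligned}
\mathrm{AL}(\mathbf f,y)&=\min_{\mathbf p}\max_{j\in[k]}\Big\{\sum_i p_i|i-j|+f_j\Big\}-f_y\\
&=\tfrac12\max_i(f_i-i)+\tfrac12\max_j(f_j+j)-f_y ,
\end{aligned} \tag{2}
$$
where $\mathbf p$ ranges over distributions on $[k]$ (Fathony et al., 2018, Sections 3.2 and 4.1). The thresholded model uses
$$
f_i(x)=i\,g(x)+\sum_{l=i}^{k-1}\eta_l,\qquad\text{so that}\qquad z_l:=f_{l+1}(x)-f_l(x)=g(x)-\eta_l .
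$$
We let the thresholds $\eta$ range over $\mathbb R^{k-1}$ and the score $g$ over all measurable functions. This is the usual idealization of a universal kernel on the inputs. Write
$$
\Phi(g,\eta)=\mathbb E\,\mathrm{AL}(\mathbf f(X),Y),\qquad V=\inf_{g,\eta}\Phi(g,\eta).
$$

A *potential-based prediction* is any maximizer of $\mathbf f$. A *probabilistic prediction* is any minimizer $\mathbf p$ in (2). Equivalently, it is any $\mathbf p$ with
$$
\sum_i p_i|i-y|\le \mathrm{AL}(\mathbf f,y)\qquad\text{for all }y\in[k]. \tag{3}
$$

### 2.3 Related Guarantees

Consistency of the adversarial surrogate was established by Fathony et al. (2017, 2018), and Nowak-Vila et al. (2020) added comparison inequalities for structured outputs. These analyses require potentials that can reproduce the rows of the loss matrix. The thresholded model cannot do so.

For other threshold methods, Pedregosa et al. (2017, Section 4) show that sharing the thresholds makes consistency depend on the distribution. The closest work is that of Yamasaki and Tanaka (2024), who study all-threshold and immediate-threshold losses with an unrestricted score. They find that piecewise-linear losses concentrate the learned score on a few values, and they exhibit phase transitions in an example. For the adversarial loss, we identify the surviving labels for every distribution and bound the resulting risk. We know of no earlier approximation guarantee for this model.

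The adversary's problem turns out to be a weak martingale transport problem. It has the form of the $q$-Bass problem of Tschiderer (2024), with a two-point reference measure in place of his atomless one; see also Acciaio and Marini (2026). The dual problem in that theory ranges over convex functions, and here it reduces to a choice of a set of labels.

Two of our tools are standard: rounding with a common random shift (see Bertsimas et al., 1999), and the single-crossing property of likelihood-ratio order (Karlin, 1968).

## 3. Facility Location Formulation

**Definition 1.** A set $S$ is *admissible* if $\{1,k\}\subseteq S\subseteq[k]$. Its labels are *open* and the others are *closed*. Its cost is
$$
J(S)=\mathbb E\operatorname{dist}(M,S)+\sum_{t\in S}c_t .
$$
An *optimal set* is an admissible set of least cost. A *nearest-label rule* for $S$ is a measurable map $\pi$ into $S$ with $|m(x)-\pi(x)|=\operatorname{dist}(m(x),S)$.

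Opening $1$ and $k$ is free, because $c_1=c_k=0$. We reach $J$ by first ordering the thresholds and then rounding all parameters to integers.

### 3.1 Ordering the Thresholds

**Lemma 2.** *For every $\eta$ there is a nondecreasing $\bar\eta$ such that replacing $\eta$ by $\bar\eta$ never increases the loss, and every prediction of either kind remains a prediction of that kind. For nondecreasing thresholds,*
$$
\mathrm{AL}(\mathbf f,y)=\sum_{l<y}\varphi(z_l)+\sum_{l\ge y}\varphi(-z_l),\qquad
\varphi(z)=\tfrac12(1-z)_++\tfrac12(-1-z)_+ . \tag{4}
$$

**Proof.** Let $\bar b$ be the least concave majorant on $[k]$ of $b_i=\sum_{l\ge i}\eta_l$, and put $\bar\eta_l=\bar b_l-\bar b_{l+1}$. For every score, the new potential vector $\bar{\mathbf f}$ is the least concave majorant of $\mathbf f$. Hence maximizers of $\mathbf f$ maximize $\bar{\mathbf f}$, and the two maxima in the second line of (2) are unchanged. So $\mathrm{AL}(\bar{\mathbf f},\cdot)$ is the greatest convex minorant of $\mathrm{AL}(\mathbf f,\cdot)$. The left side of (3) is convex in $y$, so (3) is preserved.

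A concave sequence $u$ with increments $d_l$ satisfies
$$
\max_i u_i-u_y=\sum_{l<y}(-d_l)_++\sum_{l\ge y}(d_l)_+ .
$$
Apply this to $u_i=f_i\pm i$ and average to get (4). ∎

From now on thresholds are nondecreasing. Equation (4) shows that the surrogate is then an all-threshold loss in the sense of Rennie and Srebro (2005), built from a binary loss with two hinges.

### 3.2 Rounding to a Lattice

Call $(g,\eta)$ a *lattice pair* if the thresholds are even integers and $g$ takes odd integer values. Let $U$ be uniform on $[0,2)$ and independent of $(X,Y)$. From any pair $(g,\eta)$ we form the random lattice pair
$$
\tilde\eta_l=2\Big\lfloor\frac{\eta_l+U}{2}\Big\rfloor,\qquad
\tilde g(x)=2\Big\lfloor\frac{g(x)-1+U}{2}\Big\rfloor+1 .
$$
A tilde marks any quantity computed from this pair.

**Lemma 3.** *Each $\tilde z_l$ is the unbiased random rounding of $z_l$ to the neighboring odd integers. Consequently $\Phi(g,\eta)=\mathbb E_U\,\Phi(\tilde g,\tilde\eta)$.*

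**Proof.** Both $\tilde\eta_l-\eta_l$ and $\tilde g(x)-g(x)$ have mean zero and lie in $(U-2,U]$. So $\tilde z_l$ is odd, has mean $z_l$, and satisfies $|\tilde z_l-z_l|<2$. The second claim follows from (4), since $\varphi$ is affine between consecutive odd integers. ∎

For a lattice pair define
$$
S(\eta)=\{1,k\}\cup\{1<s<k:\eta_{s-1}<\eta_s\},\qquad t(x)=1+\#\{l:z_l>0\}.
$$
The label $t(x)$ is the unique maximizer of $\mathbf f(x)$, and it belongs to $S(\eta)$.

**Lemma 4.** *Every lattice pair satisfies*
$$
\Phi(g,\eta)\ge\mathbb E|M-t(X)|+\sum_{s\in S(\eta)}c_s .
$$
*Conversely, for every admissible $S$ and nearest-label rule $\pi$ for $S$, some lattice pair has $t=\pi$ and $\Phi(g,\eta)=J(S)$.*

**Proof.** Fix $x$, write $t=t(x)$, and let $h$ be the piecewise-linear interpolation of $y\mapsto\mathrm{AL}(\mathbf f(x),y)$. By (4), $h(t)=0$. The slope of $h$ on $[l,l+1]$ is $\eta_l-g(x)$. This is at least $1$ to the right of $t$ and at most $-1$ to its left. Hence $h(u)\ge|u-t|$ on $[1,k]$.

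Up to an affine function, $h(u)$ equals $\sum_{1<s<k}\frac12(\eta_s-\eta_{s-1})|u-s|$. Therefore
$$
\mathbb E[h(Y)\mid x]=h(m(x))+\sum_{1<s<k}\frac{\eta_s-\eta_{s-1}}2\,c_s(x). \tag{5}
$$
Each nonzero difference $\eta_s-\eta_{s-1}$ is at least $2$, which gives the inequality.

For the converse, let $\eta_1=2$, and let $\eta_s-\eta_{s-1}$ be $2$ for open $s$ and $0$ for closed $s$. Set $g(x)=\eta_{\pi(x)}-1$ if $\pi(x)<k$, and $g(x)=\eta_{k-1}+1$ otherwise. Then $t=\pi$, and $h(u)=|u-\pi(x)|$ from $\pi(x)$ up to the next open label on either side. This range contains $m(x)$, so (5) gives $\Phi=J(S)$. ∎

### 3.3 The Value of the Game

**Theorem 5.** *For every distribution $P$, the infimum $V$ is attained, and*
$$
V=\min_{S\text{ admissible}}J(S).
$$

**Proof.** Write $\tilde S=S(\tilde\eta)$. Lemmas 3 and 4 give
$$
\Phi(g,\eta)\ \ge\ \mathbb E_U\Big[J(\tilde S)+\mathbb E_X\big(|M-\tilde t(X)|-\operatorname{dist}(M,\tilde S)\big)\Big]. \tag{6}
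$$
The inner expectation is nonnegative, so $V\ge\min J$. The converse in Lemma 4 attains this value. ∎

The cost $J(S)$ is a sum of terms that each involve two consecutive open labels. Given the laws of $M$ and $Y$, an optimal set can thus be found as a shortest path in an acyclic graph with $k$ nodes.

**Corollary 6.** *Let $X$ take finitely many values. Among all labelings $\check Y\in[k]$ that have the same marginal law as $Y$ and satisfy $\mathbb E[\check Y\mid X]=M$, the largest Bayes risk is $\min_S J(S)$.*

**Proof.** By the duality theorem of Fathony et al. (2018, Theorem 2), the largest Bayes risk subject to matching finitely many feature moments equals the least surrogate risk over potentials linear in those features. Use the features $y\,\mathbb 1\{x=x'\}$ for each input $x'$ and $\mathbb 1\{y\le l\}$ for each $l<k$, and apply Theorem 5. ∎

## 4. Prediction Formulation

Theorem 5 exhibits one minimizer. We now control the predictions of all minimizers, and of all minimizing sequences.

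### 4.1 Prediction by the Nearest Open Label

**Lemma 7.** *Fix $(g,\eta)$, an input $x$, and $y\in[k]$. Every probabilistic prediction $\mathbf p$ and every potential-based prediction $\hat y$ satisfy*
$$
\sum_i p_i|i-y|\le\mathbb E_U|\tilde t(x)-y|,\qquad |\hat y-y|\le2\,\mathbb E_U|\tilde t(x)-y| .
$$

**Proof.** By Lemma 3, $\Pr(\tilde z_l<0)=\chi(z_l)$, where $\chi(z)=\min\{1,(1-z)_+/2\}$. Hence
$$
\mathbb E_U|\tilde t-y|=\sum_{l<y}\chi(z_l)+\sum_{l\ge y}\chi(-z_l). \tag{7}
$$
Let $y^-=1+\#\{l:z_l\ge1\}$ and $y^+=1+\#\{l:z_l>-1\}$. Then $y^-\le\tilde t\le y^+$ always.

If $y^-\le y\le y^+$, every argument of $\chi$ in (7) exceeds $-1$, and there $\chi=\varphi$. So (7) equals $\mathrm{AL}(\mathbf f,y)$, and the first claim is (3). If $y>y^+$, then
$$
\sum_i p_i|i-y|\le\sum_i p_i|i-y^+|+y-y^+\le\mathbb E_U|\tilde t-y^+|+y-y^+=\mathbb E_U|\tilde t-y| .
$$
The case $y<y^-$ is symmetric.

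Finally, $z_l\ge0$ for $l<\hat y$ and $z_l\le0$ for $l\ge\hat y$. So each of the $|\hat y-y|$ thresholds separating $y$ from $\hat y$ contributes at least $1/2$ to (7). ∎

Call $P$ *regular* if it has a unique optimal set $S^*$, and $M$ almost surely has a unique nearest point $\pi^*(X)$ in $S^*$.

**Theorem 8.**

*(a) For every $P$ and every minimizer of $\Phi$, the risk of a probabilistic prediction is at most that of some nearest-label rule for some optimal set.*

*(b) Let $P$ be regular and $\Phi(g_n,\eta_n)\to V$. Then the predictions $\hat Y_n$ of either kind satisfy $\mathbb E|\hat Y_n-\pi^*(X)|\to0$. In particular, every minimizer predicts $\pi^*(X)$ almost surely.*

**Proof.** (a) By (6), for almost every $U$ the set $\tilde S$ is optimal and $\tilde t$ agrees almost surely with a nearest-label rule for it. By Lemma 7, the risk of $\mathbf p$ is at most the average risk of these rules.

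(b) Let $\gamma_0>0$ be the difference between the two smallest values of $J$. Let $\gamma(x)$ be the difference between the distances from $m(x)$ to its two nearest points in $S^*$, so that $\gamma(X)>0$ almost surely. Considering the cases $\tilde S\ne S^*$ and $\tilde S=S^*$ in (6) gives
$$
\Phi(g_n,\eta_n)-V\ge\mathbb E\big[\min\{\gamma_0,\gamma(X)\}\,\mathbb 1\{\tilde t_n(X)\ne\pi^*(X)\}\big].
$$
Thus $\Pr(\tilde t_n(X)\ne\pi^*(X))\to0$. Now apply Lemma 7 with $y=\pi^*(x)$. ∎

On a finite input space, Lebesgue-almost every distribution is regular. Indeed, moving mass $\epsilon$ from an interior label $t$ to each of its neighbors, at one input, raises $c_t$ by $2\epsilon$. It changes neither $M$ nor the opening cost of any other label. So for $S\neq S'$, the difference $J(S)-J(S')$ is strictly monotone along a fixed direction and vanishes only on a null set. A tie between nearest labels requires $2m(x)\in\mathbb Z$, which is also a null condition.

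### 4.2 Additive Noise

Labels are closed even under symmetric noise that is the same at every input. By the *gaps* of $S$ we mean the differences between consecutive open labels.

**Theorem 9.** *Let $\xi$ be integer-valued with $|\xi|\le b\in\mathbb N$, mean zero, and standard deviation $\sigma\notin\mathbb Z$. Put $r=\lfloor\sigma\rfloor$. Let $X$ be uniform on $\{b+1,\dots,k-b\}$ and independent of $\xi$, and let $Y=X+\xi$. As $k\to\infty$, all but $O(1)$ gaps of every optimal set equal $2r+1$. Its nearest-label rules have risk*
$$
\mathbb E|\xi+Z|+O(1/k),
$$
*where $Z$ is uniform on $\{-r,\dots,r\}$ and independent of $\xi$. The constants depend only on $b$ and the law of $\xi$.*

**Proof.** Let $n=k-2b$ and $\psi(u)=\mathbb E|\xi-u|-|u|$. Then $\psi\ge0$, and $\psi(u)=0$ for $|u|\ge b$. For integers $|z|\le b$ we have $\sum_{u=-b}^b|z-u|=z^2+b(b+1)$, so $\sum_{u\in\mathbb Z}\psi(u)=\sigma^2$. Since $M=X$,
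$$
nc_t=\sum_{x=b+1}^{k-b}\psi(t-x)\in[0,\sigma^2],
$$
and $nc_t=\sigma^2$ for $2b<t\le k-2b$.

Across a gap of length $\Delta$, the distances to $S$ sum to $\lfloor\Delta^2/4\rfloor$. The $2b$ labels that are not inputs lie within $b$ of the open labels $1$ or $k$. Hence, uniformly in $S$,
$$
nJ(S)=\sum_{\text{gaps }\Delta}\big(\sigma^2+\lfloor\Delta^2/4\rfloor\big)+O(1).
$$

Put $v=(\sigma^2+r(r+1))/(2r+1)$, so that $r<v<r+1$, and let $e(\Delta)=\sigma^2+\lfloor\Delta^2/4\rfloor-v\Delta$. Then $e(2r+1)=0$ and $e(\Delta)-e(\Delta-1)=\lfloor\Delta/2\rfloor-v$. It follows that
$$
e(\Delta)\ge\min\{v-r,\ r+1-v\}\,|\Delta-2r-1| .
$$
Now $nJ(S)=v(k-1)+\sum e(\Delta)+O(1)$. A set with all gaps equal to $2r+1$, except for at most one shorter gap, has $\sum e(\Delta)=O(1)$. So every optimal set satisfies $\sum|\Delta-2r-1|=O(1)$. Consequently $X-\pi(X)$ is bounded, and its law is within $O(1/k)$ of that of $Z$ in total variation. ∎

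For example, let $\xi+3$ be binomial with parameters $6$ and $1/2$. Then two labels in three are closed, and the risk tends to $11/9$ times the Bayes risk. Translation invariance can make several sets optimal here. Almost every sufficiently small perturbation of $P$ is regular, and by continuity of $J$ its optimal set is one of them.

## 5. Theoretical Guarantees

For $R^*>0$, let $\rho(P)$ be the supremum of $\mathbb E|\hat Y-Y|/R^*$ over all minimizers of $\Phi$ and their probabilistic predictions. For regular $P$, Theorem 8 shows that every minimizer has exactly this ratio under both prediction schemes. All our lower bounds use regular distributions.

### 5.1 Arbitrary Distributions

**Theorem 10.** *Every $P$ with $R^*>0$ satisfies $\rho(P)\le 2k/3+3$. For every $k\ge4$, some regular $P$ has $\rho(P)>(2k-1)/3$.*

**Proof.** *Upper bound.* By Theorem 8(a), it suffices to treat a nearest-label rule for an optimal set $S$. Put $D=\operatorname{dist}(M,S)$. The risk of the rule is at most $\mathbb E|Y-M|+\mathbb ED\le2R^*+\mathbb ED$. So we must show that $\mathbb ED\le(2k/3+1)R^*$.

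Opening a closed label $t$ cannot lower $J$. Thus
$$
\mathbb E\,(D-|M-t|)_+\le c_t . \tag{8}
$$
We combine these inequalities with weights. Let $\omega_t=0$ for open labels, $\omega_t=1$ for closed labels adjacent to an open one, and $\omega_t=\frac12$ otherwise. We claim that, pointwise,
$$
D\le\operatorname{dist}(M,\mathbb Z)+\sum_t\omega_t\,(D-|M-t|)_+ . \tag{9}
$$
Let $s$ be a nearest open label, and assume by symmetry that $s\le M$. For each integer $i$ with $0<i<2D$, the label $s+i$ is closed and contributes $\omega_{s+i}\min\{i,2D-i\}$. There are three cases.

1. If $D\le\frac12$, then $D=\operatorname{dist}(M,\mathbb Z)$.
2. If $\frac12<D\le1$, the term $i=1$ is $2D-1$, and $\operatorname{dist}(M,\mathbb Z)=1-D$.
3. If $D>1$, each term with $i\le\lfloor D\rfloor$ is at least $1$. The next term is at least $\frac12(2D-\lfloor D\rfloor-1)\ge D-\lfloor D\rfloor$.

This proves (9). Together with (8) it gives
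$$
\mathbb ED\le\mathbb E\Big[\operatorname{dist}(M,\mathbb Z)+\sum_t\omega_tc_t(X)\Big]. \tag{10}
$$

Any $\ell$ consecutive labels have total weight at most $\frac23(\ell+1)$. To see this, sum $\omega_t-\frac23$ over them. Only labels of weight $1$ contribute positively, each by $\frac13$. Each open label contributes $-\frac23$, which cancels the contributions of its two neighbors. Only the two end labels can remain uncancelled.

Fix $x$ and write $a=a(x)$. For a label $y=a+n$ with $n\ge1$,
$$
\sum_{t>a}\omega_t(y-t)_+=\sum_{\ell=1}^{n-1}(\omega_{a+1}+\dots+\omega_{a+\ell})\le\frac{n(n+1)}3\le\frac{kn}3 .
$$
By (1), $\sum_{t>a}\omega_tc_t(x)\le\frac{2k}3G_x^+(a)$. Symmetrically, $\sum_{t<a}\omega_tc_t(x)\le\frac{2k}3G_x^-(a)$. Finally,
$$
\operatorname{dist}(m(x),\mathbb Z)+\omega_ac_a(x)\le|m(x)-a|+c_a(x)=\delta(x).
$$
The integrand in (10) is therefore at most $(2k/3+1)\delta(x)$.

*Lower bound.* Let $n=\lfloor(k-1)/3\rfloor$, $N=\{3i-1,3i:1\le i\le n\}$, and $S^*=[k]\setminus N$. Take one noisy input, of mass $1$, whose label is $k$ with probability $\epsilon=1/(4k)$ and $1$ otherwise. Its mean is below $3/2$. All other inputs will be noise-free, so $R^*=\epsilon(k-1)$ and $c_t=2\epsilon(k-t)$ for labels $t\ge2$.

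For each label $t$, add an input whose label is always $t$. Give it mass $(1-\beta)c_t$ if $t\in N$, where $0<\beta<1$, and mass $W$ if $t\in S^*$. The value $J(S^*)$ does not depend on $W$, so we may take $W>J(S^*)$. Then every optimal set contains $S^*$. Each further open label $t\in N$ raises the cost by $\beta c_t>0$. Hence $S^*$ is the only optimal set, and $P$ is regular.

Each input with a label in $N$ is misclassified by exactly $1$. Write $j=k-1-3n\in\{0,1,2\}$, so that $\sum_{t\in N}(k-t)=((k-1)^2-j^2)/3$. As $\beta\to0$,
$$
\rho(P)\to1+\frac{2}{k-1}\sum_{t\in N}(k-t)=\frac{2k+1}3-\frac{2j^2}{3(k-1)} .
$$
This exceeds $(2k-1)/3$, because $j^2<k-1$ when $k\ge4$. ∎

The growth with $k$ is caused by learning the thresholds.

**Proposition 11.** *Fix $\eta_l=2l$ and minimize $\Phi$ over $g$ alone. For every $P$, every probabilistic prediction of a minimizer has risk at most $3R^*$.*

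**Proof.** Rounding leaves these thresholds unchanged, so $\tilde S=[k]$. By (6) and the construction in Lemma 4, the minimum is $J([k])$, and at a minimizer $\tilde t(X)$ is almost surely an integer nearest to $M$. Hence $|\tilde t(X)-a(X)|\le2|M-a(X)|\le2\delta(X)$. Lemma 7 and the triangle inequality finish the proof. ∎

### 5.2 Likelihood-Ratio Ordered Distributions

For distributions on $[k]$, write $q\preceq q'$ if
$$
q(y')\,q'(y)\le q(y)\,q'(y')\qquad\text{whenever }y<y'.
$$
This implies that $q$ is stochastically smaller than $q'$. Call $P$ *likelihood-ratio ordered* if any two of its conditional label distributions are comparable.

Examples include all models $\Pr(Y\le l\mid x)=F(\tau_l-s(x))$ in which $F$ has a log-concave density, such as the ordered logit and probit models (see Karlin, 1968). The cut points $\tau_l$, the function $s$ and the law of $X$ are arbitrary.

Stochastic order alone gives no constant bound. In Theorem 9, let $\xi=\pm b$ with probability $b^{-2}$ each and $\xi=0$ otherwise, where $b\geq2$. Then $\sigma^2=2$, the limiting risk is at least $2/3$, and $R^*=2/b$. Likelihood-ratio order helps because it transfers tail decay from one input to another.

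**Lemma 12.** *Let $t<t'$ and $\kappa>1$. If $P(\cdot\mid x)\preceq P(\cdot\mid w)$ and $\kappa G_w^+(t')\le G_w^+(t)$, then $\kappa G_x^+(t')\le G_x^+(t)$. If $P(\cdot\mid w)\preceq P(\cdot\mid x)$ and $\kappa G_w^-(t)\le G_w^-(t')$, then $\kappa G_x^-(t)\le G_x^-(t')$.*

**Proof.** The two statements are mirror images, so we prove the first. Let $\zeta(y)=\kappa(y-t')_+-(y-t)_+$. It is nonpositive up to some point $y_0$ and positive beyond it. We are given $\mathbb E_w\zeta\le0$ and must show $\mathbb E_x\zeta\le0$, where the subscript names the input on which we condition.

Multiply the order inequality by $\zeta_-(y)\zeta_+(y')$ and sum over $y\le y_0<y'$. This gives
$$
\mathbb E_x\zeta_+\cdot\mathbb E_w\zeta_-\le\mathbb E_x\zeta_-\cdot\mathbb E_w\zeta_+ .
$$
If $\mathbb E_w\zeta_+>0$, the claim follows from $\mathbb E_w\zeta_-\ge\mathbb E_w\zeta_+$. Otherwise $P(\cdot\mid w)$ has no mass beyond $y_0$, and by stochastic order neither has $P(\cdot\mid x)$. ∎

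**Theorem 13.** *If $P$ is likelihood-ratio ordered, then $V\le(3+2\sqrt2)R^*$, for every $k$. In particular, $\rho(P)\le3+2\sqrt2$.*

**Proof.** By (3), the risk of a probabilistic prediction of a minimizer is at most $V$. By Theorem 5 it suffices to bound $\min_S J(S)$. The finitely many numbers $J(S)$ and $R^*$ are expectations of bounded functions of $X$. By the law of large numbers, we may therefore assume that there are finitely many inputs.

*Step 1: choosing real sites.* Fix $\kappa>1$. For each input let
$$
I_x=\{t\in\mathbb R:G_x^+(t)+G_x^-(t)\le\kappa\,\delta(x)\}.
$$
This is a compact interval containing $a(x)$. Let $t_1$ be the smallest right endpoint of these intervals. Given $t_j$, consider the intervals lying strictly to its right, and stop if there are none. Otherwise let $I_{w_j}$ be one with the smallest right endpoint, and call that endpoint $t_{j+1}$.

The resulting finite set $T$ meets every $I_x$. Since $|m(x)-t|\le G_x^+(t)+G_x^-(t)$, we get
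$$
\operatorname{dist}(m(x),T)\le\kappa\,\delta(x). \tag{11}
$$

*Step 2: decay across each gap.* Let $w=w_j$. Since $t_j<a(w)\le t_{j+1}$, monotonicity gives
$$
G_w^+(t_{j+1})+G_w^-(t_j)\le\delta(w).
$$
At both $t_j$ and $t_{j+1}$ we have $G_w^++G_w^-\ge\kappa\,\delta(w)$. Combining these facts,
$$
\kappa G_w^+(t_{j+1})\le G_w^+(t_j),\qquad \kappa G_w^-(t_j)\le G_w^-(t_{j+1}). \tag{12}
$$

Now take any input $x$ and write $a=a(x)$. If $a\le t_j$, then $a<a(w_j)$, which forces $P(\cdot\mid x)\preceq P(\cdot\mid w_j)$. By Lemma 12, the first inequality of (12) holds for $x$. If $a>t_{j+1}$, the second holds for $x$ in the same way.

Thus $G_x^+$ decays geometrically along the sites $t\ge a$, and $G_x^-$ decays geometrically leftward along the sites $t<a$. By (1),
$$
\sum_{t\in T}c_t(x)\le\frac{2\kappa}{\kappa-1}\big(G_x^+(a)+G_x^-(a)\big)=\frac{2\kappa}{\kappa-1}\,\delta(x). \tag{13}
$$
Define $J(T)$ by the formula of Definition 1. With $\kappa=1+\sqrt2$, (11) and (13) give
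$$
J(T)\le\Big(\kappa+\frac{2\kappa}{\kappa-1}\Big)R^*=(3+2\sqrt2)R^* .
$$

*Step 3: moving the sites to labels.* We can write
$$
J(T)=\mathbb E\min_j\Big\{\mathbb E[\,|Y-t_j|\mid X]+\sum_{i\ne j}c_{t_i}(X)\Big\}.
$$
Between consecutive integers, $\mathbb E[\,|Y-t|\mid x]$ is affine in $t$ and $c_t(x)$ is concave in $t$. So the right side is a concave function of the vector of sites on each unit box with integer vertices. We may therefore move all sites to integers without increasing it.

Next replace sites outside $[1,k]$ by the nearest endpoint, add $1$ and $k$, and delete duplicates. None of these operations increases the cost, and the result is admissible. ∎

The constant cannot be brought close to $1$.

**Theorem 14.** *For every $C<1+\sqrt2$, there are $k$ and a regular, likelihood-ratio ordered $P$ with $\rho(P)>C$. Every minimizer for this $P$ predicts the same label at all inputs.*

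**Proof.** Shift the labels to $\{0,\dots,K\}$. Fix $n\ge1$ and $\theta\in(\sqrt2-1,\frac12)$, and let $\lambda$ be a large integer. Put $y_0=0$, $y_j=\lambda^j$ for $1\le j\le n+1$, and $K=y_{n+1}$. Let $Z$ take values among the $y_j$, with
$$
\Pr(Z\ge y_j)=(\theta/\lambda)^j\quad(0\le j\le n),\qquad
\Pr(Z=y_{n+1})=\frac{(\theta/\lambda)^{n+1}}{1-\theta}.
$$
The inputs are $0,\dots,n$. At input $j$, the label has the law of $Z$ given $Z\ge y_j$. These laws are likelihood-ratio ordered. The inputs have masses $\mu_0=1$ and $\mu_j=(1-\theta)/y_j$ for $j\ge1$.

All limits below are as $\lambda\to\infty$. For $0\le i\le n$,
$$
\mathbb E(Z-y_i)_+=\sum_{l>i}(y_l-y_{l-1})\Pr(Z\ge y_l)\to\frac{\theta^{i+1}}{1-\theta}.
$$
Hence
$$
\mu_0G_0^+(y_i)\to\frac{\theta^{i+1}}{1-\theta},\qquad
\mu_jG_j^+(y_i)\to\theta^{\,i+1-j}\quad(1\le j\le i). \tag{14}
$$
Since $m(j)=y_j+G_j^+(y_j)$, we get $y_j\le m(j)<y_{j+1}/2$ for large $\lambda$. In particular, for $S^*=\{0,K\}$ the unique nearest label is always $0$.

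Adding one site $t$ to $S^*$ changes the cost by
$$
\Gamma(t)=c_t-\mathbb E\,(M-|M-t|)_+=\mathbb E|Y-t|-\mathbb E\max\{M,|M-t|\}.
$$
For $1\le i\le n$, (1) and (14) give
$$
\Gamma(y_i)=2\sum_{j<i}\mu_jG_j^+(y_i)-y_i\sum_{j\ge i}\mu_j\ \to\ \frac{2\theta^2}{1-\theta}-(1-\theta).
$$
The limit is positive because $\theta>\sqrt2-1$. Also $\Gamma(0)=\Gamma(K)=0$, and $\Gamma$ is concave on each interval $[y_i,y_{i+1}]$. So for large $\lambda$, $\Gamma>0$ on $(0,K)$.

The distance saved by opening several sites is at most the sum of the distances they save separately. Thus $J(S)\ge J(S^*)+\sum_{t\in S\setminus S^*}\Gamma(t)$, and $S^*$ is the only optimal set. By Theorem 8(b), every minimizer predicts $0$ everywhere.

By (14), the risk of this prediction is $\sum_j\mu_jm(j)\to n+\theta/(1-\theta)$. Predicting $y_j$ at input $j$ has risk $\sum_j\mu_jG_j^+(y_j)\to n\theta+\theta/(1-\theta)$. The ratio of these limits tends to $1/\theta$ as $n\to\infty$. Finally, take $\theta$ close to $\sqrt2-1$. ∎

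## 6. Conclusions

With one score and shared thresholds, adversarial ordinal regression rounds the conditional mean to a set of labels chosen by facility location. Its risk can be about $2k/3$ times the Bayes risk, and this is the worst case. Fixing the thresholds removes the dependence on $k$, and so does likelihood-ratio order in the data.

We have not determined the best constant under likelihood-ratio order, only that it lies in $[1+\sqrt2,\ 3+2\sqrt2]$. Our results also concern the population limit. When several label sets have nearly equal cost, a regularized model trained on a finite sample may approach that limit slowly.
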